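# The Optimal Exponential Base for Finding a Frequent Tag Tree Pattern with $K$ Vertices Is 4 under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyahara et al. showed that deciding whether some frequent tag tree pattern has at least $K$ vertices is NP-complete. Their mining algorithm generates all ordered trees on $K$ vertices, about $4^K$ of them. We prove that, under the Strong Exponential Time Hypothesis (SETH), the base 4 cannot be lowered, even for one edge label and frequency threshold 1. More generally, under SETH, if the data exclude any one fixed tree with at least three vertices as a topological minor, the optimal base is exactly the growth rate of the remaining trees. It is $4\cos^2(\pi/(h+2))$ for height at most $h$, and 3 for binary trees. For unordered trees it is Otter's constant $2.9557\ldots$. On every minor-closed class of ordered trees, the problem is either polynomial, or NP-complete with a base that SETH bounds below by the golden ratio. Finally, we show without any hypothesis that, for a fixed set of $\ell$ tags and keywords, data of size $O(k^2)$ can have $(4(\ell+2)-\varepsilon)^k$ maximally frequent patterns with at most $k$ vertices. This matches the growth rate of the whole hypothesis space.

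## 1 Introduction

**Background:** A tag tree pattern describes structure shared by HTML or XML documents. It is an ordered tree in which some links are variables, each standing for an arbitrary tree. Miyahara, Suzuki, Shoudai, Uchida, Takahashi and Ueda [12] introduced these patterns and mined them by exhaustive generation. For each size $k$, Step 1 of their algorithm tests every ordered tree on $k$ vertices, and Step 2 tries the ways of turning variables into labeled edges. We ask how much of this search can be avoided.

**Data mining problems and main results:** The first problem, **Frequent Tag Tree Pattern of Maximum Tree-size**, asks whether a frequent pattern with at least $K$ vertices exists. Step 1 solves it in time $4^K N^{O(1)}$, where $N$ is the input size. The NP-hardness proof in [12] spends five pattern vertices on each Boolean variable, so it cannot exclude any base above $2^{1/5}<1.15$.

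We close this gap with a reduction that stores almost two Boolean variables in each vertex. The reduction also attains the largest possible rate in every class defined by one excluded tree. Under SETH this gives the following optimal bases (Theorem 2).

| Data trees | Optimal base |
|---|---|
| all ordered trees | $4$ |
| ordered, height at most $h\ge1$ | $4\cos^2(\pi/(h+2))$ |
| ordered, at most $d\ge2$ children per vertex | $\min_{x>0}(1+x+\dots+x^d)/x$ |
| ordered, excluding a tree $s$ with at least 3 vertices | the growth rate of the class |
| all unordered trees | $2.9557\ldots$ |

For arbitrary minor-closed classes of ordered trees, we prove a dichotomy between P and NP-completeness. Under SETH, no such class has an optimal base strictly between 1 and $(1+\sqrt5)/2$ (Theorem 3). We also give a minor-closed class on which exhaustive generation *can* be beaten, so the exact formula does not extend to all classes (Theorem 4).

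The second problem is **All Maximally Frequent Tag Tree Patterns**. With a fixed set of $\ell$ tags and keywords, the number of candidates in Steps 1 and 2 has growth rate $4(\ell+2)$. We show unconditionally that the required output can come arbitrarily close to this rate on data of quadratic size (Theorem 5).

**Related works:** Unordered tag tree patterns appear in [11]. Later work treats polynomial time matching and learning of ordered patterns [15], and enumeration with height-constrained variables [14]. For patterns without variables, Kimelfeld and Kolaitis [7] and Komoto, Kurita and Ono [8] rule out output-polynomial enumeration of maximal frequent trees unless P = NP. The latter do so already for ordered trees of height 2. Known SETH lower bounds for common subtrees [1] and common subsequences [2] concern the polynomial exponent for a fixed number of inputs. To our knowledge, none of the nontrivial bases in the table was known to be optimal.

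We use several existing ideas. Lemma 4 extends a two-letter gadget of [8, Lemma 10] to partially ordered alphabets. Encoding groups of Boolean variables in another base is standard in SETH reductions [9]. Lemma 2 is levelwise search [10]. The gap in Theorem 3 is an algorithmic analogue of the Fibonacci dichotomy for permutation classes [6]. The main additional task is to admit nearly as many candidate solutions as there are $K$-vertex trees in the class, while excluding every other pattern of size $K$ or more.

**Organization:** Section 2 gives definitions and the upper bound. Section 3 proves the matching lower bounds. Section 4 treats general minor-closed classes, and Section 5 counts maximally frequent patterns.

## 2 Preliminaries

### 2.1 Trees and Topological Minors

Trees are rooted, and ordered unless stated otherwise. A *forest* is a finite sequence of trees, and $\emptyset$ is the empty forest. We write $\langle f\rangle$ for the tree obtained by putting a root above the forest $f$, and $\bullet$ for the one-vertex tree. The number of vertices is denoted by $|\cdot|$. Height is counted in edges.

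For words $x,u$ over a partially ordered set, $x$ is a *subword* of $u$, written $x\sqsubseteq u$, if there are positions $i_1<i_2<\cdots$ with $x_j\le u_{i_j}$ for all $j$.

**Definition 1.** Define recursively $\langle f\rangle\le\langle g\rangle$ if $f\sqsubseteq g$, or if $\langle f\rangle\le t$ for some tree $t$ of $g$. When $f\sqsubseteq g$, we write $\langle f\rangle\le_r\langle g\rangle$. If $s\le t$, then $s$ is a (topological) **minor** of $t$.

Equivalently, $s\le t$ if there is an *embedding*: an injection of vertices preserving lowest common ancestors and left-to-right order. For $s\le_r t$, the root must go to the root. The relation $\le$ is a partial order, and $s<t$ implies $|s|<|t|$.

**Definition 2.** A **class** is a set $\mathcal C$ of trees closed under taking minors. Let $\mathcal C_k$ be the set of its $k$-vertex members. Its **growth rate** is $\gamma(\mathcal C)=\limsup_k|\mathcal C_k|^{1/k}$. We put $\mathrm{Av}(s)=\{t: s\not\le t\}$.

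For unordered trees, forests are multisets and $\sqsubseteq$ uses arbitrary injections.

### 2.2 Tag Tree Patterns and Data Mining Problems

We use the model of [12]. A data tree has edge labels from a nonempty set $\Lambda$. A **tag tree pattern** is a tree in which each parent–child link is either a *variable* or an edge labeled by a tag, a keyword or "?". A tag or keyword matches itself and possibly other labels, and "?" matches every label.

A variable from $v$ to its child $v'$ may be replaced by any tree with at least two vertices. The root of that tree is identified with $v$, and one of its leaves with $v'$. The children of its root take the place of $v'$ among the children of $v$. Different variables are replaced independently.

A pattern $\pi$ *matches* $T$ if replacing all variables can produce $T$, up to matching of labels. The set of trees matched by $\pi$ is $L(\pi)$. The *shape* $\mathrm{sh}(\pi)$ is the underlying unlabeled tree. We ignore labels when applying $\le$ or $\le_r$ to data trees.

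For a finite set $\mathcal D$ of data trees and $0<\sigma\le1$, a pattern is **$\sigma$-frequent** if it matches at least $\sigma|\mathcal D|$ members of $\mathcal D$.

**Frequent Tag Tree Pattern of Maximum Tree-size on $\mathcal C$**, or $\mathrm{MAX}(\mathcal C)$
**Instance:** A set $\mathcal D$ of trees with shapes in $\mathcal C$, a rational $0<\sigma\le1$, and an integer $K\ge2$.
**Question:** Does some $\sigma$-frequent pattern have at least $K$ vertices?

Let $\mathrm{base}(\mathcal C)$ be the infimum of all $c\ge1$ such that this problem is solvable in time $c^KN^{O(1)}$. SETH [5] asserts that for every $\delta<1$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Lemma 1.** *If $\pi$ matches $T$, then $\mathrm{sh}(\pi)\le_r T$. The converse holds if $\pi$ has at least two vertices and all its links are variables.*

*Proof.* Replacing variables preserves the root, the lowest common ancestors and the order of the old vertices. This proves the first statement.

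For the converse, let $\mathrm{sh}(\pi)=\langle s_1\cdots s_d\rangle$ and $T=\langle t_1\cdots t_e\rangle$, with $s_j\le t_{i_j}$ and $i_1<\dots<i_d$. Cut $t_1\cdots t_e$ into $d$ intervals, the $j$th containing $t_{i_j}$. Choose a vertex $v_j$ of $t_{i_j}$ whose subtree $t'_j$ satisfies $s_j\le_r t'_j$, taking a leaf if $s_j=\bullet$. Replace the $j$th variable at the root by the $j$th interval with a root added and the proper descendants of $v_j$ removed. Use $v_j$ as the distinguished leaf. If $s_j\ne\bullet$, continue by induction with $s_j$ and $t'_j$. □

Call a shape $s$ *frequent* if $s\le_rT$ for at least $\sigma|\mathcal D|$ trees $T\in\mathcal D$. By Lemma 1, $\mathrm{MAX}(\mathcal C)$ asks for a frequent shape with at least $K$ vertices.

**Lemma 2.** *$\mathrm{MAX}(\mathcal C)$ is in NP. It is solvable in time $N^{O(1)}$ times the number of frequent shapes with at most $K$ vertices. In particular, $\mathrm{base}(\mathcal C)\le\max\{1,\gamma(\mathcal C)\}$.*

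*Proof.* We may assume $K\le N$. Definition 1 gives a polynomial time dynamic program for $\le_r$, with $\sqsubseteq$ tested greedily. This shows membership in NP.

Deleting a leaf keeps a shape frequent. So we obtain all frequent shapes of size $k+1$ by adding a leaf in every way to those of size $k$, testing frequency, and removing duplicates. Every frequent shape lies in $\mathcal C$. □

Both lemmas hold for unordered trees. In Lemma 1, replace intervals by subsets. In Lemma 2, test $\sqsubseteq$ by bipartite matching.

## 3 Tight Hardness Results for Finding a Maximum Frequent Pattern

### 3.1 A Reduction to Weighted Words

Fix a finite partially ordered alphabet $\Gamma$ with a least letter $\bot$ and a greatest letter $\top$. Each letter $x$ has a positive integer *weight* $|x|$, and $x<y$ implies $|x|<|y|$. The weight $|w|$ of a word is the sum of the weights of its letters. Fix also $\beta>1$ such that
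$$\sum_{x\in\Gamma}\beta^{-|x|}>1. \tag{1}$$

**Lemma 3.** *There are positive integers $\lambda,p,b$ with $2^p\ge\beta^b$, and a set $A\subseteq\Gamma^\lambda$ of $2^p$ words of weight $b$ that are rearrangements of one another.*

*Proof.* By (1), the sum of $\beta^{-|w|}$ over $w\in\Gamma^\lambda$ grows exponentially in $\lambda$. There are at most $(\lambda+1)^{|\Gamma|}$ rearrangement classes. Hence, for large $\lambda$, some rearrangement class $A'$, of weight $b$, satisfies $|A'|\ge2\beta^b$. Put $p=\lfloor\log_2|A'|\rfloor$ and take any $2^p$ members of $A'$. □

For a letter $z$, let $E(z)$ be a word listing all letters $x\not\ge z$. For $y\in\Gamma^L$, put
$$F(y)=E(y_1)\,\top\,E(y_2)\,\top\cdots\top\,E(y_L).$$
We call the $L-1$ displayed copies of $\top$ *separators*. A word $x\in\Gamma^L$ *dominates* $y$ if $x_j\ge y_j$ for all $j$.

**Lemma 4.** *For $x,y\in\Gamma^L$, we have $x\sqsubseteq F(y)$ if and only if $x$ does not dominate $y$.*

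*Proof.* If $x_j\not\ge y_j$, send $x_j$ to its copy in $E(y_j)$ and send the other letters to the separators.

Suppose that $x$ dominates $y$. Then no $x_j$ can be sent into $E(y_j)$. By induction, each $x_j$ with $j<L$ is sent to the $j$th separator or later. This leaves no position for $x_L$. □

*Example 1.* Let $\Gamma=\{\bot,\top\}$ and $y=\top\bot\top$. Then $F(y)=\bot\top\top\bot$. Its subwords of length 3 are all words except $\top\bot\top$ and $\top\top\top$.

**Lemma 5.** *Fix $q$. From a $q$-CNF formula $\psi$ with $n\ge1$ variables and $m$ clauses, one can compute in polynomial time a positive integer $W\le n/\log_2\beta+O(1)$ and a nonempty set $\mathcal W$ of $O(n+m)$ words of length $O(n)$ such that:*

*(a) every common subword of $\mathcal W$ has weight at most $W$;*

*(b) some common subword has weight $W$ if and only if $\psi$ is satisfiable.*

*Proof.* Take $\lambda,p,b,A$ from Lemma 3. Add unused variables and split the variables into $\nu=\lceil n/p\rceil$ groups of size $p$. Identify the assignments of each group with $A$. Put $L=\nu\lambda$ and $W=\nu b$. Since $p\ge b\log_2\beta$, we have $W\le n/\log_2\beta+b$. View a word of length $L$ as $\nu$ *blocks* of length $\lambda$.

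For $1\le j\le|\top|$, let $U_j$ be the set of letters of weight at least $j$. Let $n_j$ be the number of occurrences of such letters in a member of $A$. Then $n_1=\lambda$ and $\sum_jn_j=b$. Let $E_j$ be a word listing $\Gamma\setminus U_j$.

The set $\mathcal W$ consists of three kinds of words.

1. For each $j$, the word $\big((E_j^{\lambda}\,\top)^{n_j}E_j^{\lambda}\big)^{\nu}$.
2. For each $i\le\nu$ and each $a\in\Gamma^\lambda\setminus A$ with $|a|\ge b$, the word $F(y)$, where $y$ has $a$ in block $i$ and $\bot$ elsewhere.
3. For each clause, let $I$ be the set of groups that it meets. For every $(a_i)_{i\in I}\in A^I$ that falsifies the clause, take $F(y)$, where $y$ has $a_i$ in block $i$ for $i\in I$ and $\bot$ elsewhere.

The size and time bounds hold because $\Gamma$, $\lambda$ and $q$ are constants.

Let $x$ be a common subword. The set $U_j$ is upward closed, so the $j$th word of the first kind allows $x$ at most $\nu n_j$ letters from $U_j$. Summing over $j$ gives $|x|\le W$. This proves (a).

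Suppose that $|x|=W$. Then equality holds for every $j$, and the case $j=1$ shows that $x$ has length $L$. By Lemma 4 and the words of the second kind, each block of $x$ lies in $A$ or has weight less than $b$. The total weight is $\nu b$, so all blocks lie in $A$. By the words of the third kind, the assignment encoded by $x$ falsifies no clause.

Conversely, let $x\in A^\nu$ encode a satisfying assignment. Then $|x|=W$. Each block is a subword of $(E_j^\lambda\top)^{n_j}E_j^\lambda$, so $x$ is a subword of every word of the first kind. Weights are strictly increasing, so a block of $x$ dominates a word of weight at least $b$ only if it equals that word. Hence $x$ dominates none of the words $y$ used in the second and third kinds. Lemma 4 completes the proof of (b). □

### 3.2 From Words to Trees

A word can be written along the children of the root or down a path.

**Definition 3.** A **horizontal letter** is a tree $x$, with weight $|x|$ and the order $\le$. For a word $w$ of horizontal letters, put $\tau(w)=\langle w\rangle$.

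A **vertical letter** is a pair $x=(f,g)$ of forests, with weight $1+|f|+|g|$. Such pairs are ordered by $\sqsubseteq$ in both components. Put $x[t]=\langle f\,t\,g\rangle$. For a word $w=x_1\cdots x_n$ of vertical letters, put $w[t]=x_1[\cdots x_n[t]\cdots]$ and $\tau(w)=w[\bullet]$.

In both cases $|\tau(w)|=|w|+1$. For a letter $\top$, let $\Gamma(\top)$ be the set of letters $x\le\top$ of the same kind. This is an alphabet as in Section 3.1, with $\bot=\bullet$ or $\bot=(\emptyset,\emptyset)$.

The **rate** $r(\top)$ is the unique $r\ge1$ with $\sum_{x\in\Gamma(\top)}r^{-|x|}=1$. We call $\top$ **repeatable** in $\mathcal C$ if $\tau(\top^n)\in\mathcal C$ for all $n$. In that case $\tau(w)\in\mathcal C$ for every word $w$ over $\Gamma(\top)$.

For unordered trees we use only vertical letters, each consisting of a single unordered forest $f$, with weight $1+|f|$ and $f[t]=\langle f\,t\rangle$.

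**Theorem 1.** *Let $\top$ be repeatable in a class $\mathcal C$ of ordered or unordered trees, and let $1<\beta<r(\top)$. For every fixed $q$, there is a polynomial time reduction from $q$-SAT with $n$ variables and $m$ clauses to $\mathrm{MAX}(\mathcal C)$ with*
$$K\le n/\log_2\beta+O(1).$$
*It uses $\sigma=1$, one edge label, and $O(n+m)$ trees with $O(n)$ vertices each.*

*Proof.* Condition (1) holds for $\Gamma=\Gamma(\top)$. Take $\mathcal W$ and $W$ from Lemma 5.

*Horizontal case.* Put $\mathcal D=\{\langle u\rangle:u\in\mathcal W\}$ and $K=W+1$. The frequent shapes are exactly the trees $\langle x\rangle$ with $x$ a common subword of $\mathcal W$. The claim follows from Lemma 5.

*Vertical case.* Put $\Delta=|\top|$, $M=\Delta^2$, and
$$T_u=\tau(\bot\,u\,\bot^M),\qquad \mathcal D=\{T_u:u\in\mathcal W\},\qquad K=W+M+2.$$
By induction on words, $x\sqsubseteq u$ implies $x[t]\le u[t]$. Thus a common subword $x$ of weight $W$ gives the frequent shape $\tau(\bot x\bot^M)$, which has $K$ vertices.

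Conversely, let $s$ be a frequent shape with $|s|\ge K$. The *spine* of $T_u$ is the path from the root to the final $\bullet$. It has one vertex for each letter of $\bot u\bot^M$, followed by that leaf. Every subtree off the spine has fewer than $\Delta$ vertices, and every vertex has at most $\Delta$ children.

Call a vertex of $s$ *big* if its subtree has at least $\Delta$ vertices. Every embedding into any $T_u$ sends big vertices to the spine. Hence the big vertices form a path starting at the root of $s$. Let $v$ be the lowest one and let $R$ be its subtree. Then
$$|R|\le1+\Delta(\Delta-1)\le M.$$
Reading the side forests along the path above $v$ gives a word $w$ with $s=w[R]$. Note that $v$, $R$ and $w$ do not depend on $u$.

Fix $u$ and an embedding of $s$ into $T_u$. Each vertex above $v$ goes to the spine, and so does its big child. Its other child subtrees therefore embed into distinct trees of the corresponding side forests, in order if the trees are ordered. So $w$ is a subword of the part of $\bot u\bot^M$ strictly above the image of $v$.

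Suppose that $R$ is not a path. Then the image of $v$ belongs to a letter of $\bot u$, so $w\sqsubseteq\bot u$ for all $u\in\mathcal W$. Removing the first letter of $w$ if it is $\bot$ leaves a common subword of $\mathcal W$. Hence $|w|\le W+1$ by Lemma 5(a). This gives $|s|\le W+1+M<K$, a contradiction.

So $R$ is a path. It has exactly $\Delta$ vertices by the choice of $v$. Thus $s=\tau(x)$ with $x=w\bot^{\Delta-1}$. In $T_u$, at least $\Delta-1$ letters lie at or below the image of $v$. This is clear if the image belongs to $\bot u$. Otherwise it holds because the subtree of the image is a path with at least $\Delta$ vertices. Therefore $x\sqsubseteq\bot u\bot^M$ for every $u\in\mathcal W$.

Remove the first letter of $x$ if it is $\bot$. Then remove as many trailing letters $\bot$ as possible, up to $M$. This removes every letter that could have been sent to the padding around $u$. What remains is a common subword of $\mathcal W$ of weight at least $(K-1)-1-M=W$. By Lemma 5, the formula is satisfiable. □

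### 3.3 Letters of Optimal Rate

**Lemma 6.** *Let $s$ be an ordered tree and let $1<\beta<\gamma(\mathrm{Av}(s))$. Then some letter $\top$ with $r(\top)>\beta$ is repeatable in $\mathrm{Av}(s)$.*

*Proof.* For any tree $s=\langle s_1\cdots s_d\rangle$ with $d\ge1$, we define a set $X$ of letters with $\tau(X^*)\subseteq\mathrm{Av}(s)$.

*Case $d=1$.* Take the horizontal letters $X=\mathrm{Av}(s_1)$. A tree avoids $s$ exactly when all its child subtrees avoid $s_1$. Hence $\tau(X^*)=\mathrm{Av}(s)$.

*Case $d=2$.* Take the vertical letters $X=\mathrm{Av}(s_1)^*\times\mathrm{Av}(s_2)^*$. Let $t$ avoid $s$ and let $(f,g)\in X$. All trees of $f\,t\,g$ avoid $s$. Also $s_1s_2\not\sqsubseteq f\,t\,g$, since $s_1$ would have to go to $t$ or later, and $s_2$ to $t$ or earlier. So $\langle f\,t\,g\rangle$ avoids $s$, and $\tau(X^*)\subseteq\mathrm{Av}(s)$.

Conversely, let $\langle t_1\cdots t_e\rangle$ avoid $s$, with $e\ge1$. Let $i$ be the first index with $s_1\le t_i$, or $i=e$ if there is none. The trees before $t_i$ avoid $s_1$, those after it avoid $s_2$, and $t_i$ avoids $s$. Induction gives $\tau(X^*)=\mathrm{Av}(s)$.

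*Case $d\ge3$.* Take the vertical letters $X=\{(t,\emptyset):t\in\mathrm{Av}(s)\}$. If $t$ and $t'$ avoid $s$, then so does $\langle t\,t'\rangle$, since its root has fewer than $d$ children. Hence $\tau(X^*)\subseteq\mathrm{Av}(s)$.

Call a set *directed* if any two members have an upper bound in the set. Every class $\mathrm{Av}(s)$ is directed: use $\tau(w),\tau(w')\le\tau(ww')$ for $d\le2$, and $\langle t\,t'\rangle$ for $d\ge3$. (The class $\mathrm{Av}(\bullet)$ is empty.) It follows that $X$ is directed when $d=1$ or $d\ge3$. When $d=2$, it is directed by componentwise concatenation.

Choose $\beta'$ with $\beta<\beta'<\gamma(\mathrm{Av}(s))$. Then $\sum_{t\in\mathrm{Av}(s)}\beta'^{-|t|}$ diverges. So does $\sum_{w\in X^*}\beta'^{-|w|}$: for $d\le2$ because $\tau$ is onto, and for $d\ge3$ because the one-letter words already give a divergent sum.

The latter series is geometric with ratio $\sum_{x\in X}\beta'^{-|x|}$, so this ratio is at least 1, possibly infinite. Therefore the sum of $\beta^{-|x|}$ over some finite subset of $X$ exceeds 1. Let $\top\in X$ be an upper bound of that subset. Then $\top$ is repeatable and $r(\top)>\beta$. □

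**Theorem 2.** *Let $\mathcal C$ be the class of all ordered trees, the class of all unordered trees, or a class $\mathrm{Av}(s)$ of ordered trees with $|s|\ge3$. Under SETH,*
$$\mathrm{base}(\mathcal C)=\gamma(\mathcal C).$$
*The lower bound holds already for $\sigma=1$ and one edge label.*

*Proof.* These classes are infinite, so $\gamma=\gamma(\mathcal C)\ge1$. Lemma 2 gives the upper bound. Suppose that $\mathrm{MAX}(\mathcal C)$ is solvable in time $c^KN^{O(1)}$ with $1\le c<\gamma$, and choose $\beta$ with $c<\beta<\gamma$.

There is a repeatable letter of rate greater than $\beta$. For $\mathrm{Av}(s)$ this is Lemma 6. For the other two classes, take a vertical letter with all $k$-vertex trees in one side forest. There are at least $|\mathcal C_k|$ letters of weight $k+1$ below it. So its rate is at least $|\mathcal C_k|^{1/(k+1)}$, which exceeds $\beta$ for suitable $k$.

By Theorem 1, for every $q$ we can then solve $q$-SAT in time $2^{n\log c/\log\beta}(n+m)^{O(1)}$. The ratio $\log c/\log\beta$ is less than 1 and does not depend on $q$. This contradicts SETH. □

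The table in Section 1 now follows from known growth rates.

- Ordered trees are counted by the Catalan numbers, with growth rate 4.
- Trees of height at most $h$ are those excluding the path on $h+2$ vertices. Their growth rate is $4\cos^2(\pi/(h+2))$ [3].
- Trees with at most $d$ children per vertex are those excluding the star with $d+1$ leaves. Their growth rate is $\min_{x>0}(1+x+\dots+x^d)/x$ [4].
- Unordered rooted trees have growth rate $2.9557\ldots$ [13].

## 4 General Minor-Closed Classes

### 4.1 A Dichotomy

Consider the horizontal letter $\langle\bullet\rangle$ and the vertical letters $(\bullet,\emptyset)$ and $(\emptyset,\bullet)$. Repeating them produces spiders with legs of length two, left combs and right combs, respectively. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *Let $\mathcal C$ be a class of ordered trees. If none of these three letters is repeatable in $\mathcal C$, then $\mathrm{MAX}(\mathcal C)$ is in P. Otherwise it is NP-complete, and SETH implies $\mathrm{base}(\mathcal C)\ge\varphi$. The constant $\varphi$ cannot be increased.*

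*Proof.* Each of the three letters has a two-letter alphabet with weights 1 and 2, so its rate is $\varphi$. If one is repeatable, Theorem 1 and Lemma 2 give NP-completeness. The SETH bound follows as in Theorem 2.

The minors of the spiders are the trees $\langle w\rangle$ with $w\in\{\bullet,\langle\bullet\rangle\}^*$. They are counted by the Fibonacci numbers, so this class has base at most $\varphi$ by Lemma 2.

Now suppose that none of the letters is repeatable. Choose $e$ such that $\tau(\top^e)\notin\mathcal C$ for all three, and let $t\in\mathcal C_k$. Every vertex of $t$ has fewer than $e$ non-leaf children. On any root-to-leaf path, fewer than $e$ vertices have a child to the left of the path, and fewer than $e$ have one to the right.

Shorten each maximal chain of one-child vertices of $t$ to one vertex. Then shorten each maximal run of consecutive leaf siblings to one leaf. The resulting tree has height at most $4e$ and at most $2e$ children per vertex, so its size is bounded by a constant $B$. We can recover $t$ from this tree and at most $B$ chain and run lengths, each at most $k$. Thus $|\mathcal C_k|=O(k^B)$, and Lemma 2 gives a polynomial time algorithm. □

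### 4.2 A Class on Which Exhaustive Generation Is Not Optimal

**Theorem 4.** *Let $\Sigma$ be the set of ordered trees with at most 10 vertices, and let $\mathcal C=\{\langle w\rangle:w\in\Sigma^*\}$. Then $\mathcal C$ is a class and $\mathrm{base}(\mathcal C)<\gamma(\mathcal C)$.*

*Proof.* Closure under minors follows from Definition 1. We have $\gamma(\mathcal C)=1/\rho$, where $\sum_{x\in\Sigma}\rho^{|x|}=1$. In particular $\rho\ge1/4$.

If the star with $K$ vertices is frequent, answer yes. Otherwise, every frequent shape $\langle w\rangle$ satisfies $w\sqsubseteq u$ for some data tree $\langle u\rangle$ whose root has fewer than $K$ children. By Lemma 2, it suffices to show that each such $u$ has $O(c^K)$ subwords of weight at most $K$, for a constant $c<1/\rho$.

There are $H=4862$ trees with 10 vertices, and each is maximal in $\Sigma$. For $\delta\ge0$, put $z=\rho e^{\delta}$, $y=e^{-10\delta/11}$, and
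$$\theta(\delta)=\sum_{x\in\Sigma,\ |x|<10}z^{|x|}+z^{10}\sum_{j=1}^{H}y^j .$$
Then $\theta(0)=1$. Since $H(H+1)/2>11\cdot4^{10}$,
$$\theta'(0)\le10-\tfrac{10}{11}\,4^{-10}\,H(H+1)/2<0.$$
Fix $\delta>0$ with $\theta=\theta(\delta)<1$. Then $y,z<1$.

From any position of $u$, including the position before its first letter, let $j(x)$ be the distance to the next letter that is at least $x$. Put $j(x)=\infty$ if there is none. The finite values $j(x)$ of the $H$ maximal letters are distinct. Hence $\sum_x z^{|x|}y^{j(x)}\le\theta$.

Let $\mathrm{end}(w)$ be the last position used by the leftmost embedding of $w$ in $u$, or 0 if $w$ is empty. Summing letter by letter gives
$$\sum_{w\sqsubseteq u}z^{|w|}y^{\mathrm{end}(w)}\le\sum_{i\ge0}\theta^i=\frac1{1-\theta}.$$
Each subword of weight at most $K$ contributes at least $(zy)^K$. Since $zy=\rho e^{\delta/11}>\rho$, we can take $c=1/(zy)$. □

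## 5 The Number of Maximally Frequent Tag Tree Patterns

Fix finite sets $Tag$ and $KW$ with $\ell$ members in total. In this section, patterns are ordered and have edge labels in $Tag\cup KW\cup\{?\}$. As in [12], a $\sigma$-frequent pattern $\pi$ is **maximally $\sigma$-frequent** if no $\sigma$-frequent $\pi'$ has $L(\pi')\subsetneq L(\pi)$.

There are $\mathrm{Cat}_{k-1}(\ell+2)^{k-1}$ patterns with $k$ vertices, where $\mathrm{Cat}_j$ is the $j$th Catalan number. So at most $(4(\ell+2))^k$ patterns have at most $k$ vertices.

**Theorem 5.** *For every fixed $0<\varepsilon<1$ and all large $k$, there are a set $\mathcal D$ of $O(k)$ trees with $O(k)$ vertices each, and a threshold $\sigma$, for which at least $(4(\ell+2)-\varepsilon)^k$ patterns with at most $k$ vertices are maximally $\sigma$-frequent.*

*Proof.* Call a tree or pattern *planted* if its root has exactly one child. Write $p_1\cdots p_n$ for the result of identifying the roots of $p_1,\dots,p_n$ in this order. We use three facts. The first two follow from the definition of matching.

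- (i) For planted patterns $p_i$, the language $L(p_1\cdots p_n)$ consists of the trees $T_1\cdots T_n$ with $T_i\in L(p_i)$. In particular, for planted trees $t_i$, the pattern matches $t_1\cdots t_n$ exactly when each $p_i$ matches $t_i$.
- (ii) A planted pattern whose top link is a variable matches $t_1\cdots t_n$, with all $t_i$ planted, exactly when it matches some $t_i$.
- (iii) If $L(\pi')\subseteq L(\pi)$, then $\mathrm{sh}(\pi)\le_r\mathrm{sh}(\pi')$. Indeed, $\pi'$ matches a tree of its own shape, and Lemma 1 applies to $\pi$ and that tree.

Let $P$ be the set of planted patterns with $b+1$ vertices in which the top link is a variable and the child of the root has at least two children. Then
$$|P|=(\mathrm{Cat}_{b-1}-\mathrm{Cat}_{b-2})(\ell+2)^{b-1}.$$
Fix $b$ so large that $|P|^{1/b}>4(\ell+2)-\varepsilon$.

Choose a finite set $S$ of planted data trees such that, for each $p\in P$:

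- (a) $S$ contains a member of $L(p)$ with the same shape as $p$;
- (b) for each pattern $p'$ of that shape with $L(p)\not\subseteq L(p')$, the set $S$ contains a member of $L(p)\setminus L(p')$.

We check that a planted witness exists in (b). If the top link of $p'$ is a variable, this follows from (ii). Otherwise, subdivide the top edge of the tree in (a). The pattern $p$ still matches it. The pattern $p'$ does not, because it requires the child of the root to have at least two children.

Form a planted tree $Q$ by identifying the roots of all members of $S$ and adding a new root above. Every $p\in P$ matches $Q$, since its top variable absorbs the additional vertices. Put $n=\lfloor(k-1)/b\rfloor$ and
$$\mathcal D=\{Q^{\,i-1}\,t\,Q^{\,n-i}:1\le i\le n,\ t\in S\}.$$

Let $\pi=p_1\cdots p_n$ with all $p_i\in P$, and let $\sigma_\pi>0$ be the fraction of $\mathcal D$ that it matches. We claim that $\pi$ is maximally $\sigma_\pi$-frequent.

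Let $\pi'$ be $\sigma_\pi$-frequent with $L(\pi')\subseteq L(\pi)$. Then $\pi'$ and $\pi$ match exactly the same members of $\mathcal D$. The root of $\pi'$ has at least $n$ children by (iii), and at most $n$ because $\pi'$ matches a data tree. So $\pi'=p'_1\cdots p'_n$ with each $p'_i$ planted, and $\mathrm{sh}(p_i)\le_r\mathrm{sh}(p'_i)$.

By (i), $p'_i$ matches every member of $S$ that $p_i$ matches. By (a) and Lemma 1, the shapes of $p_i$ and $p'_i$ are therefore equal. Now (b) gives $L(p_i)\subseteq L(p'_i)$ for every $i$. Hence $L(\pi)\subseteq L(\pi')$ by (i), which proves the claim.

The fraction $\sigma_\pi$ takes at most $n|S|$ values. So one threshold makes at least $|P|^n/(n|S|)$ of these patterns maximally frequent. Each has $nb+1\le k$ vertices, and their number exceeds $(4(\ell+2)-\varepsilon)^k$ for large $k$. □

Theorem 5 counts patterns, as the problem in [12] does, and different patterns can have the same language. There is also a bound for distinct languages. Suppose that $KW=\emptyset$, that each tag matches only itself, and that $\Lambda$ has a label outside $Tag$. Then distinct patterns without "?" have distinct languages, as one sees by replacing every variable with one edge carrying the outside label. Restricting $P$ to such patterns gives $(4(\ell+1)-\varepsilon)^k$ pairwise inequivalent maximally frequent patterns.

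## 6 Conclusions

Under SETH, testing all ordered trees has the best possible exponential base for finding a frequent tag tree pattern of a given size. The same holds for unordered trees, and within each class of ordered trees defined by one excluded tree. For listing maximally frequent patterns of bounded size over a fixed label set, the output alone can approach the growth rate of the hypothesis space of [12].

For general minor-closed classes of ordered trees, we have determined when the problem is polynomial, assuming P ≠ NP. Their exact optimal bases remain open, and Theorem 4 shows that the growth rate is not always the answer.
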